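# Complete Linear Descriptions of 2-Star Coloring Polytopes of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node set of a graph $G$ can be star colored with two colors exactly if it induces a forest of stars. Hojny and Pfetsch gave a totally dual integral (TDI) description of the convex hull $\mathrm R(G)$ of these sets when $G$ is a path, and observed that it fails for trees. We determine all facets of $\mathrm R(G)$ for every tree and prove that they form a TDI system. More generally, we do so for the node sets of a tree that induce components of diameter at most $d$, for every $d\ge1$. This yields the $\ell$-path vertex cover polytope of trees for all $\ell\ge3$. For $\mathrm R(G)$, we also obtain a TDI description on block graphs. We then give a TDI description of the unprojected polytope for two colors on all trees. Finally, for any number $k\ge 2$ of colors, we show that the unprojected polytope of each path with at least four nodes has a facet involving all nodes of the path.

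## 1. Introduction

A *star coloring* of a graph is a proper node coloring in which every path on four nodes receives at least three colors. The notion goes back to Grünbaum [10], and Coleman and Moré [5] related it to the evaluation of sparse Hessians. Hojny and Pfetsch [11] introduced the polytope $\mathrm P^\star_k(G)$ of star colorings of induced subgraphs of $G$ with at most $k$ colors. For $k=2$, they also studied its projection $\mathrm R(G)$, which records only which nodes are colored.

For a path $G$, they proved that the bounds $0\le y\le 1$ and the inequalities $y(P)\le3$ for the 4-node subpaths $P$ form a TDI description of $\mathrm R(G)$ [11, Theorem 20]. For trees, they found an additional facet by computer, but no complete description. They obtained no description of $\mathrm P_2^\star(G)$ even for paths, and conjectured that every increase of the path length produces new types of facets [11, Section 5.2].

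The aim of this article is to describe both polytopes for all trees. Our main result, Theorem 4, lists the facets of $\mathrm R(G)$ for a tree $G$ and shows that they form a TDI system. Apart from the bounds, there is one facet for each *corona*, that is, each subtree with at least two nodes together with one outside neighbor of each of its nodes. The theorem covers components of any bounded diameter $d\ge 1$, stars being the case $d=2$. The inequalities can be separated in polynomial time.

For $d=2$, we extend the TDI description to block graphs. Its coefficients are smaller than the number of nodes. In contrast, we show that split graphs can require exponentially large coefficients.

We then return to the color variables. For a tree, we obtain a finite TDI description of $\mathrm P_2^\star(G)$, whose inequalities arise from pairs of families of coronas and edges that cover each edge equally often. For a path, these pairs are the directed cycles of a small digraph. We also confirm the conjecture above in the following sense: for all $k\ge2$ and $m\ge4$, the polytope of the path on $m$ nodes has a facet involving all $m$ nodes.

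The closest earlier descriptions for trees concern $d=1$. This case was settled by Hosseinian and Butenko [12] in terms of induced cluster subgraphs, and by Dupont-Bouillard et al. [8] in terms of co-2-plexes; for paths, see McClosky and Hicks [13]. We are not aware of a description in the node variables for general trees and any $d\ge2$. The complementary $\ell$-path vertex covers were studied by Brešar et al. [3]. The star forest polytope of Aider et al. [1] has edge variables and is a different object.

Two ingredients of our approach are known. First, components can be treated as the nodes of an auxiliary stable set problem, as in Cameron and Hell [4], Ben-Ameur et al. [2], and [7, 8]. The description for $d=1$ in [8] is obtained by projecting such a formulation. Second, after complementing the variables, our tree inequalities have the shape of the terminal tree inequalities of Cornaz et al. [6] for separating a prescribed set of terminals. In our setting no terminals are prescribed. The main new step is Proposition 8, which decomposes an arbitrary integral dual solution of the stable set formulation into subtrees, each with its own terminals.

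Section 2 provides notation and a min–max relation. Section 3 contains the description for trees, and Section 4 treats facets and separation. Block graphs are considered in Section 5 and the unprojected polytope in Section 6. Section 7 lists remaining questions.

## 2. Notation, basic definitions and a min–max relation

Throughout, $G=(V,E)$ is simple and connected, with $n=|V|\ge2$. We write $[k]=\{1,\dots,k\}$ and $w(S)=\sum_{v\in S}w_v$. The set of edges inside $S$ is $E[S]$, and $\chi^S$ is the incidence vector of $S$. Distances count edges. A node of a tree is *inner* if it is not a leaf.

The polytope $\mathrm P_k^\star(G)$ is the convex hull of the matrices $x\in\{0,1\}^{V\times[k]}$ that encode star colorings of induced subgraphs, where $x_{vr}=1$ means that $v$ has color $r$.

For an integer $d\ge1$, let $\mathcal S_d$ be the family of nonempty node sets that induce a tree of diameter at most $d$. Define
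$$\mathrm R_d(G)=\operatorname{conv}\{\chi^Y:\ Y\subseteq V,\ \text{every component of }G[Y]\text{ belongs to }\mathcal S_d\}.$$
The members of $\mathcal S_2$ are the induced stars, including single nodes. Thus $\mathrm R_2(G)=\mathrm R(G)$ is the image of $\mathrm P_2^\star(G)$ under $y_v=x_{v1}+x_{v2}$. If $G$ is a tree, $Y$ is feasible exactly if $V\setminus Y$ meets every path on $d+2$ nodes, that is, if $V\setminus Y$ is a *$(d+2)$-path vertex cover*. All these polytopes contain the origin and the unit vectors, so they are full-dimensional.

A linear system is *TDI* if, for each integral objective with finite optimum, the dual program has an integral optimal solution. Weak duality gives the following criterion.

**Observation 1.** Let $Ay\le a$, $y\ge0$ be valid for a 0/1-polytope $Q$. Suppose that for every integral $w$ there is a list of inequalities from $Ay\le a$, repetitions allowed, whose coefficient vectors sum to at least $w$ and whose right-hand sides sum to $\max_{y\in Q}\langle w,y\rangle$. Then the system is TDI and describes $Q$.

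A *block graph* is a connected graph whose blocks are cliques. We denote its set of blocks by $\mathcal B$; for a tree, $\mathcal B=E$. The node–block incidence graph is a tree, which we call $T$. Let $I(S)$ be the set of blocks that meet $S\subseteq V$. Two node sets $S,S'$ are disjoint and nonadjacent if and only if $I(S)\cap I(S')=\emptyset$.

The next lemma is an instance of the duality between stable sets and clique covers in chordal graphs. Its proof is the greedy method of Frank [9].

**Lemma 2.** *Let $G$ be a block graph and $\omega:\mathcal S_d\to\mathbb Z$. The maximum $\omega$-weight of a subfamily of $\mathcal S_d$ with pairwise disjoint sets $I(S)$ equals*
$$\min\{\alpha(\mathcal B):\ \alpha\in\mathbb Z_{\ge0}^{\mathcal B},\ \alpha(I(S))\ge\omega(S)\ \text{ for all }S\in\mathcal S_d\}.$$

*Proof.* The maximum is clearly at most the minimum. Root $T$ at a block. For $S\in\mathcal S_d$, the set $S\cup I(S)$ spans a subtree of $T$ whose highest element is a block $t(S)$.

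Going through the blocks $K$ from the bottom up, let $\alpha_K$ be the least nonnegative integer that satisfies all constraints with $t(S)=K$. If $\alpha_K>0$, fix a set $S_K$ with $t(S_K)=K$ whose constraint is tight. Then go through the blocks from the top down. Select $S_K$ whenever $\alpha_K>0$ and $K\notin I(S)$ for all previously selected $S$.

Suppose that $S$ is selected before $S_K$ and that $K'\in I(S)\cap I(S_K)$. Then $K$ lies on the path from $t(S)$ to $K'$ in $T$, so $K\in I(S)$, a contradiction. Hence the sets $I(S)$ of the selected family are disjoint. They cover the support of $\alpha$ and their constraints are tight, so the family has weight $\alpha(\mathcal B)$. □

For $w\in\mathbb Z^V$, we call $\alpha\in\mathbb Z_{\ge0}^{\mathcal B}$ a *$w$-cover* if $\alpha(I(S))\ge w(S)$ for all $S\in\mathcal S_d$. Its *slack* is the vector $b$ given by
$$b_v=\alpha(I(\{v\}))-w_v .$$
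Let $K(e)$ be the block containing the edge $e$. A set $S\in\mathcal S_d$ meets each block in at most two nodes, and therefore
$$b(S)-\sum_{e\in E[S]}\alpha_{K(e)}=\alpha(I(S))-w(S)\ \ge 0. \tag{1}$$
In particular, $b\ge0$. For a tree, (1) says that $\alpha(E[S])\le b(S)$.

## 3. A complete linear description of the projected polytope for trees

In this section and the next, $G$ is a tree and $d\ge1$.

**Definition 3.** A subtree $H$ of $G$ with at least two edges is *$d$-critical* if

- **(C1)** any two leaves of $H$ have distance greater than $d$, and
- **(C2)** for each inner node $v$ of $H$, every component of $H-v$ contains a leaf of $H$ at distance at most $d$ from $v$.

**Theorem 4.** *Let $G$ be a tree and $d\ge1$. The bounds $0\le y_v\le1$ and the tree inequalities*
$$\sum_{v\text{ leaf of }H}y_v+\sum_{v\text{ inner node of }H}(\deg_H(v)-1)\,y_v\le|E(H)| \tag{2}$$
*for all $d$-critical subtrees $H$ form a TDI system that describes $\mathrm R_d(G)$. These inequalities define pairwise distinct facets.*

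For star colorings, the critical subtrees have a simple form.

**Corollary 5.** *For a tree $G$, an irredundant TDI description of $\mathrm R(G)$ consists of $0\le y\le1$ and the corona inequalities*
$$\sum_{u\in U}\big(\deg_{G[U]}(u)\,y_u+y_{u'}\big)\le2|U|-1. \tag{3}$$
*Here $U$ ranges over the connected node sets with $|U|\ge2$, and $u'$ is any neighbor of $u$ outside $U$.*

*Proof.* Let $H$ be 2-critical, with set of inner nodes $U$. By (C1), $H$ is not a star, so each $u\in U$ has a neighbor $v\in U$. Applying (C2) to $v$ shows that $u$ is adjacent to a leaf $u'$, which is unique by (C1). Conversely, every tree of this form satisfies (C1) and (C2), and (2) becomes (3). □

For $|U|=2$, inequality (3) is the 4-path inequality. No other corona occurs in a path, so we recover [11, Theorem 20]. For $|U|=3$, we get the six-node facet found in [11, (15)]. Every larger corona contains one with $|U|=3$. Hence this six-node tree is the only obstruction, among trees, to the system of [11] being complete.

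To prove Theorem 4, we work with a larger family of inequalities. A *frame* is a pair $F=(H,L)$, where $H$ is a subtree with at least one edge and $L\subseteq V(H)$ is a possibly empty set of nodes with pairwise distances greater than $d$. Its vector $c^F$ is given by
$$c^F_v=\deg_H(v)-1+\chi^L_v\quad\text{for }v\in V(H),$$
and is zero elsewhere. Its inequality is $\langle c^F,y\rangle\le|E(H)|$.

A frame is *basic* if $H$ is a single edge and $|L|=1$, or if $H$ is $d$-critical and $L$ is its set of leaves. The inequalities of the basic frames are exactly the upper bounds and the tree inequalities.

**Lemma 6.** *Let $F=(H,L)$ be a frame. If $S\in\mathcal S_d$ meets $V(H)$, then*
$$c^F(S)=|I(S)\cap E(H)|-1+|S\cap L|. \tag{4}$$
*Consequently, $c^F(S)\le|I(S)\cap E(H)|$ for all $S\in\mathcal S_d$, and the inequality of $F$ is valid for $\mathrm R_d(G)$.*

*Proof.* The set $S'=S\cap V(H)$ spans a subtree, so
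$$\sum_{v\in S'}\deg_H(v)=|I(S)\cap E(H)|+|S'|-1.$$
This gives (4). Moreover, $|S\cap L|\le1$ because $S$ has diameter at most $d$. Validity follows by summing over the components $S$ of a feasible set, whose sets $I(S)$ are disjoint. □

**Lemma 7.** *For every frame $F=(H,L)$, there are basic frames whose edge sets partition $E(H)$ and whose vectors sum to at least $c^F$.*

*Proof.* We use induction on $|E(H)|$. If $H$ is a single edge, then $|L|\le1$, and we add a node to $L$ if it is empty.

Let $|E(H)|\ge2$. Suppose that there are an inner node $v$ and a component $C$ of $H-v$ such that no node of $L\cap C$ is within distance $d$ of $v$. Then
$$\big(H[C\cup\{v\}],\ (L\cap C)\cup\{v\}\big)\qquad\text{and}\qquad\big(H-C,\ L\setminus C\big)$$
are smaller frames. Their edge sets partition $E(H)$ and their vectors sum to $c^F$, so induction applies.

Otherwise, for each inner node $v$, every component of $H-v$ contains a node of $L$ within distance $d$ of $v$. Then no inner node belongs to $L$. Every leaf belongs to $L$, since it forms a component once its neighbor is removed. Hence $F$ is basic. □

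The key step is the following decomposition. It does not require $\alpha$ to be optimal, which will be important in Section 6.

**Proposition 8.** *Let $w\in\mathbb Z^V$ and let $\alpha$ be a $w$-cover. Then there is a list of basic frames such that every edge $e$ lies in exactly $\alpha_e$ of them and their vectors sum to at least $w$.*

We construct the frames with Algorithm 1. It roots $G$ arbitrarily and builds a forest from copies of the nodes and edges of $G$. Node copies are either *ordinary* or *marked*. An edge copy is *pending* while only its lower end has been assigned.

The *level* of a node copy is its distance to the nearest marked copy among itself and its descendants in the forest; it is $\infty$ if there is none. The level of an edge copy is one plus the level of its lower end.

> **Algorithm 1: Decomposing a $w$-cover $\alpha$ with slack $b$**
>
> For each node $v$, children before parents:
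>
> 1. Create $b_v$ ordinary copies of $v$.
> 2. Process the pending copies of the edges between $v$ and its children in order of nondecreasing level. Let the current one be a copy of $uv$ of level $j$.
>    - (a) If $j>d$, attach it to a new marked copy of $v$.
>    - (b) If $j\le d$, attach it, if possible, to an ordinary copy of $v$ that already carries an edge, but carries neither a copy of $uv$ nor an edge of level at most $d-j$.
>    - (c) If $j\le d$ and (b) is impossible, attach it to an ordinary copy of $v$ that carries no edge.
> 3. If $v$ has a parent $p$, create $\alpha_{vp}$ pending copies of $vp$ with distinct lower ends. Use the ordinary copies of $v$ in order of nonincreasing level, and new marked copies once these are exhausted.

*Proof of Proposition 8.* For $0\le j\le d$, let $g_v(j)$ be the maximum of
$$\alpha(E[S])-b(S\setminus\{v\})$$
over all $S\in\mathcal S_d$ that have $v$ as their highest node and lie within distance $j$ of $v$. The function $g_v$ is nondecreasing, and $g_v(0)=0$. By (1), we have $g_v(j)\le b_v$.

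**Claim 9.** *Step 2(c) can always be carried out. After Step 2, at most $g_v(j)$ ordinary copies of $v$ have level at most $j$, for each $0\le j\le d$.*

*Proof.* Assume the claim for the children of $v$. For a child $u$, let $N_u(j)$ be the number of copies of $uv$ of level at most $j$. Then $N_u(0)=0$. For $1\le j\le d$, at least $b_u-g_u(j-1)$ ordinary copies of $u$ have level at least $j$, and Step 3 uses these first. Hence
$$N_u(j)\le\max\{0,\ \alpha_{uv}-b_u+g_u(j-1)\}. \tag{5}$$

Suppose that a copy of $uv$ of level $j$ reaches Step 2(c) when $t$ ordinary copies of $v$ carry edges. Put $j_u=j$, and put $j_z=\min\{j,d-j\}$ for all other children $z$ of $v$. All edges processed earlier have level at most $j$. Since (b) fails, each of the $t$ copies carries a copy of some edge $zv$ of level at most $j_z$, where $z=u$ is allowed. Counting the current edge as well, we get
$$t+1\le\sum_z N_z(j_z).$$

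Let $Z$ be the set of children $z$ with $N_z(j_z)>0$. For $z\in Z$, choose a set $S_z$ attaining $g_z(j_z-1)$, and let
$$S=\{v\}\cup\bigcup_{z\in Z}S_z .$$
The nodes of $S_z$ are within distance $j_z\le j$ of $v$. Each $S_z$ has diameter at most $d$, and $j_z+j_{z'}\le d$ for $z\ne z'$. Thus $S\in\mathcal S_d$, and $S$ is admissible in the definition of $g_v(j)$. By (5),
$$t+1\le\sum_{z\in Z}\big(\alpha_{zv}-b_z+g_z(j_z-1)\big)=\alpha(E[S])-b(S\setminus\{v\})\le g_v(j)\le b_v. \tag{6}$$
So an unused ordinary copy is available.

The level of an ordinary copy is the level of the first edge attached to it in Step 2, or $\infty$ if there is none. For a given $j$, consider the last execution of Step 2(c) with an edge of level at most $j$. If there is none, no ordinary copy has level at most $j$. Otherwise, (6) and the monotonicity of $g_v$ give the second assertion. □

No node copy carries two copies of the same edge. Hence a path in the constructed forest projects to a walk in $G$ without immediate reversals. Since $G$ is a tree, this walk is a path. Each component of the forest therefore projects isomorphically onto a subtree of $G$.

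Next, consider a path between two marked copies, and let $q$ be its highest node. Note that marked copies have degree one. If $q$ is an end of the path, then $q$ was created in Step 2(a), and the path has length greater than $d$. Otherwise, $q$ is ordinary and the path uses two edges attached to $q$ in Step 2. By rule (b), their levels sum to more than $d$, so the path again has length greater than $d$.

Thus every component with an edge, together with its marked nodes, yields a frame. Each edge $e$ lies in exactly $\alpha_e$ of these frames. A non-isolated copy of $v$ contributes its degree to the sum of their vectors, minus one if it is ordinary. So the $v$-entry of this sum is at least $\alpha(I(\{v\}))-b_v=w_v$. Applying Lemma 7 to each frame finishes the proof. □

*Proof of Theorem 4.* The system is valid by Lemma 6. Let $w\in\mathbb Z^V$. Lemma 2 with $\omega(S)=w(S)$ gives a $w$-cover $\alpha$ with
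$$\alpha(E)=\max\{\langle w,y\rangle:y\in\mathrm R_d(G)\}.$$
The right-hand sides of the basic frames from Proposition 8 sum to $\alpha(E)$. By Observation 1, the system is TDI and describes $\mathrm R_d(G)$. The statement on facets is Proposition 10 below. □

## 4. Facets and separation

**Proposition 10.** *The inequalities in Theorem 4 define pairwise distinct facets of $\mathrm R_d(G)$.*

*Proof.* The bounds define facets because all sets of at most two nodes are feasible. The support of (2) is $V(H)$, which has at least three nodes and determines $H$. It therefore suffices to show that (2) defines a facet.

Let $H$ be $d$-critical. Call $S\subseteq V(H)$ *good* if $S\in\mathcal S_d$ and $S$ contains a leaf of $H$. Call $Y\subseteq V(H)$ *tight* if it meets every edge of $H$ and all its components are good. By (4), tight sets satisfy (2) with equality.

**Claim 11.** *Every node of $H$ is omitted by some tight set, and every good set is a component of some tight set.*

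*Proof.* Let $z\in V(H)$, let $C$ be a component of $H-z$, and let $u$ be the neighbor of $z$ in $C$. By induction on $|C|$, we construct a set $Y_C\subseteq C$ that contains $u$, meets every edge of $H[C]$, and has only good components.

There is a path $P\subseteq C$ of length at most $d$ from $u$ to a leaf of $H$. This follows from (C2) at $z$ if $z$ is inner, and from (C2) at $u$ if $z$ is a leaf. Let $Y_C$ consist of $P$ and all sets $Y_{C'}$, where $z'\in C\setminus P$ is adjacent to $P$ and $C'$ is a component of $H-z'$ not containing $P$. This set has the required properties.

The union of the sets $Y_C$ over all components $C$ of $H-z$ is tight and omits $z$. Given a good set $S$, add to it the sets $Y_C$, where $z\in V(H)\setminus S$ is adjacent to $S$ and $C$ is a component of $H-z$ not containing $S$. The result is tight and has $S$ as a component. □

Let $\langle w,y\rangle\le\beta$, with $w$ integral, define a facet containing the face of (2). A node $v\notin V(H)$ has at most one neighbor in $H$. Choose a tight set $Y$ containing no neighbor of $v$. Both $Y$ and $Y\cup\{v\}$ lie on the face, so $w_v=0$.

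Lemma 2, applied to the tree $H$, now gives a $w$-cover $\alpha$ on $H$ with $\alpha(E(H))=\beta$. Let $b$ be its slack. For a tight set $Y$, the sets $I(S)$ of its components, taken in $H$, partition $E(H)$. Since $w(Y)=\beta$, equality holds in (1) for each component. By Claim 11,
$$\alpha(E[S])=b(S)\qquad\text{for every good set }S. \tag{7}$$
In particular, $b$ vanishes on the leaves.

Let $v$ be an inner node and let $uv\in E(H)$. By (C2), there is a path $P$ of length at most $d$ from $v$ through $u$ to a leaf. Applying (7) to $P$ and to $P\setminus\{v\}$ gives $\alpha_{uv}=b_v$. As $H$ is connected, $\alpha$ has a constant value $\lambda$, and $b_v=\lambda$ at all inner nodes. Thus $\langle w,y\rangle\le\beta$ is $\lambda$ times (2). □

There may be exponentially many facets, for instance if $d=2$ and $G$ arises from a star by attaching a new leaf to every node. Separation is nevertheless easy.

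**Proposition 12.** *The system in Theorem 4 can be separated in polynomial time, even if $d$ is part of the input.*

*Proof.* We may assume $d<n$ and $0\le y\le1$. The violation of a frame $(H,L)$ is
$$\sum_{uv\in E(H)}(y_u+y_v-1)-y(V(H)\setminus L).$$
Root $G$. For $0\le j\le d+1$, let $f_v(j)$ be the maximum of this expression over the frames with highest node $v$ in which all nodes of $L$ have distance at least $j$ from $v$. We also allow $H=\{v\}$, which never gives a positive value.

Start with $f_v(0)=0$ and $f_v(j)=-y_v$ for $j\ge1$. Add the children $u$ one at a time. Each time, simultaneously for all $j$, replace $f_v(j)$ by the maximum of its old value and the numbers
$$f_v(j_1)+f_u(j_2-1)+y_u+y_v-1,$$
where $j\le j_1,j_2\le d+1$, $j_2\ge1$, and $j_1+j_2>d$. The last condition ensures that the two parts combine to a frame. Conversely, every frame arises in this way: take as $j_1$ and $j_2$ the distances from $v$ to the two parts of $L$, truncated at $d+1$.

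This finds a violated frame, if one exists, in $O(nd^3)$ operations. The splitting in Lemma 7 then produces a violated basic frame. □

## 5. A complete linear description of the projected polytope for block graphs

Let $G$ now be a block graph and $d=2$. Consider a nonempty set $\mathcal H$ of blocks whose union $H$ is connected. Declare each block of $\mathcal H$ to be *plain*, *double*, or *rooted* at one of its nodes. A double block *serves* all its nodes, a rooted block serves all its nodes except the root, and a plain block serves none. We call this a *block frame* if

- **(B1)** no node is served by two blocks, and
- **(B2)** every root belongs to only one block of $\mathcal H$.

Put $\mu_K=2$ for double blocks and $\mu_K=1$ for the other blocks of $\mathcal H$. Let $L$ be the set of roots. The inequality of the block frame is
$$\sum_{v\in V(H)}\Big(\sum_{K\in\mathcal H:\,v\in K}\mu_K-1+\chi^L_v\Big)y_v\le\mu(\mathcal H). \tag{8}$$
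A single rooted block gives an upper bound. A single double block gives the clique inequality $y(K)\le2$ of [11].

**Theorem 13.** *For a block graph $G$, the inequalities (8) and $y\ge0$ form a TDI system that describes $\mathrm R(G)$.*

*Proof.* We first show validity. Let $S\in\mathcal S_2$ meet $V(H)$, and put $S'=S\cap V(H)$. Both $S\cup I(S)$ and $V(H)\cup\mathcal H$ span subtrees of $T$. Hence $S'$ is a star whose edges lie in distinct blocks of $\mathcal H$. Let $\delta$ be the number of its edges that lie in double blocks. Counting as in (4), the coefficients of (8) on $S$ sum to
$$\mu(I(S)\cap\mathcal H)-1+\delta+|S'\cap L|.$$
It suffices to show $\delta+|S'\cap L|\le1$. This is clear if $|S'|=1$. Otherwise, by (B2), we can choose the center $h$ of $S'$ so that it is not a root. Each edge in a double block and each root in $S'$ then gives a different block serving $h$. By (B1), there is at most one such block.

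Now let $w$ be integral. Take a minimum $w$-cover $\alpha$ from Lemma 2, with slack $b$. For a block $K$, consider the numbers $\max\{0,\alpha_K-b_u\}$ for $u\in K$. Let $\eta_K\ge\eta'_K$ be the two largest, attained at distinct nodes $r_K$ and $r'_K$. For $v\in K$, define
$$\sigma_{Kv}=\max_{u\in K\setminus\{v\}}\max\{0,\alpha_K-b_u\}=\begin{cases}\eta'_K&\text{if }v=r_K,\\ \eta_K&\text{otherwise.}\end{cases}$$
Fix $v$, and choose a maximizing node $u$ in each block $K\ni v$ with $\sigma_{Kv}>0$. Together with $v$, these nodes induce a star. Hence (1) yields
$$\sum_{K\ni v}\sigma_{Kv}\le b_v. \tag{9}$$

Put $\gamma_K=\alpha_K-\eta_K-\eta'_K$. We have $\gamma_K\ge0$. If $\eta'_K=0$, this follows from $b\ge0$. Otherwise, (9) at $r'_K$ gives $\eta_K\le b_{r'_K}=\alpha_K-\eta'_K$. Moreover, $\alpha_K-\eta_K\le b_{r_K}$, and $\alpha_K-\eta'_K\le b_v$ for $v\in K\setminus\{r_K\}$. Therefore
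$$\gamma_K+\sigma_{Kv}\le b_v\qquad\text{for all }v\in K. \tag{10}$$

Create $\eta'_K$ double copies of $K$, $\eta_K-\eta'_K$ copies rooted at $r_K$, and $\gamma_K$ plain copies. Their $\mu$-values sum to $\alpha_K$, and exactly $\sigma_{Kv}$ of them serve $v$. For each node $v$, create $b_v$ ordinary copies, and attach the copies of the blocks containing $v$ as follows.

1. The block copies serving $v$ are attached to pairwise distinct ordinary copies of $v$. This is possible by (9).
2. For each $K\ni v$, the plain copies of $K$ are attached to distinct ordinary copies of $v$ that do not yet carry a copy of $K$. This is possible by (10).
3. Each block copy rooted at $v$ is attached to a new private copy of $v$.

The resulting incidence graph maps to $T$, and the map is injective on each neighborhood. As in Proposition 8, each component maps isomorphically onto a subtree of $T$. By construction, each component containing a block copy is a block frame. The right-hand sides of these block frames sum to $\alpha(\mathcal B)$. Their coefficients at $v$ sum to at least $\alpha(I(\{v\}))-b_v=w_v$. Observation 1 completes the proof. □

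By (B1), the coefficient of $y_v$ in (8) is at most the number of blocks containing $v$. No polynomial bound of this kind holds for chordal graphs.

**Proposition 14.** *For each $m\ge1$, there is a split graph $G$ on $6m$ nodes such that $\mathrm R(G)$ has a facet with two coefficients in the ratio $2^m:1$.*

*Proof.* Consider the $3m$ equations
$$p_1+q_1=1,\qquad p_i+r_i=q_i+r_i=1\ \ (i\in[m]),\qquad p_{i+1}+q_{i+1}+r_i=1\ \ (i\in[m-1]).$$
Their unique solution $z$ is given by $p_i=q_i=2^{-i}$ and $r_i=1-2^{-i}$. Let the equations form a clique $C$ and the variables a stable set $J$. Join each equation $v$ to the set $J_v$ of its variables. We claim that
$$y(C)+\sum_{j\in J}z_jy_j\le1+z(J) \tag{11}$$
defines a facet.

A feasible set $Y$ contains at most two nodes of $C$. If it contains two, then one of them, say $v$, has degree one in $G[Y]$. In this case $Y$ misses $J_v$, and $z(J_v)=1$. So (11) is valid.

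The sets $\{u\}\cup J$ and $\{u,v\}\cup(J\setminus J_v)$, for distinct $u,v\in C$, are feasible and satisfy (11) with equality. If $\langle w,y\rangle$ is constant on these sets, then $w$ has a constant value $\lambda$ on $C$, and $w(J_v)=\lambda$ for all $v\in C$. By uniqueness of $z$, we get $w=\lambda z$ on $J$. Hence (11) defines a facet, and it has coefficients $1$ and $2^{-m}$. □

## 6. Complete linear descriptions of the unprojected polytope

### 6.1. Trees

Let $G$ be a tree and $d=2$. Fix a proper coloring $\phi:V\to\{1,2\}$, and rename the variables of the first two colors as
$$\xi^1_v=x_{v,\phi(v)},\qquad \xi^2_v=x_{v,3-\phi(v)}.$$
A star has exactly two proper colorings with these colors: the restriction of $\phi$, which we call *phase 1*, and its opposite, *phase 2*. A vertex of $\mathrm P_2^\star(G)$ is thus a family of stars with disjoint sets $I(S)$, each equipped with a phase.

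A *balanced pair* $(\mathcal A_1,\mathcal A_2)$ consists of two nonempty finite multisets of basic frames such that each edge $e$ lies in the same number $\alpha_e$ of members of $\mathcal A_1$ as of $\mathcal A_2$. Recall that the basic frames are now the coronas and the edges with one chosen end. The inequality of the pair is
$$\sum_{F\in\mathcal A_1}\langle c^F,\xi^1\rangle+\sum_{F\in\mathcal A_2}\langle c^F,\xi^2\rangle\le\alpha(E). \tag{12}$$
A balanced pair is *minimal* if it contains no other balanced pair. By Dickson's lemma, there are finitely many minimal pairs.

**Theorem 15.** *For a tree $G$, the inequalities (12) for the minimal balanced pairs, together with $x\ge0$, form a TDI system that describes $\mathrm P_2^\star(G)$.*

*Proof.* By Lemma 6, a star $S$ of either phase contributes at most $\alpha(I(S))$ to the left-hand side of (12). So (12) is valid.

Let $w^1,w^2\in\mathbb Z^V$ be the objective coefficients of $\xi^1,\xi^2$. Apply Lemma 2 with $\omega(S)=\max\{w^1(S),w^2(S)\}$. We obtain a vector $\alpha$ that is both a $w^1$-cover and a $w^2$-cover, and for which $\alpha(E)$ is the optimum over $\mathrm P_2^\star(G)$.

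If $\alpha=0$, then $w^1,w^2\le0$, and the empty list of inequalities suffices. Otherwise, apply Proposition 8 to $(w^1,\alpha)$ and to $(w^2,\alpha)$. The two lists form a balanced pair whose inequality has coefficients at least $(w^1,w^2)$ and right-hand side $\alpha(E)$. Removing a minimal balanced pair from a balanced pair leaves a balanced pair or nothing. Hence this inequality is a sum of inequalities of minimal pairs, and Observation 1 applies. □

### 6.2. Path graphs

For the path with consecutive nodes $1,\dots,n$, the minimal pairs can be listed explicitly. Let $D_n$ be the digraph on $[n]$ with the following arcs, each carrying a linear form and a length.

| Arcs | Linear form | Length |
|---|---|---|
| two arcs $i\to i+1$ | $\xi^1_i$ and $\xi^1_{i+1}$, respectively | $1$ |
| one arc $i\to i+3$ | $\xi^1_i+\xi^1_{i+1}+\xi^1_{i+2}+\xi^1_{i+3}$ | $3$ |
| two arcs $i+1\to i$ | $\xi^2_i$ and $\xi^2_{i+1}$, respectively | $0$ |
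| one arc $i+3\to i$ | $\xi^2_i+\xi^2_{i+1}+\xi^2_{i+2}+\xi^2_{i+3}$ | $0$ |

The *cycle inequality* of a simple directed cycle states that the sum of its linear forms is at most its length.

**Corollary 16.** *For a path $G$ on $n$ nodes, the cycle inequalities of $D_n$ and $x\ge0$ form a TDI description of $\mathrm P_2^\star(G)$. The cycle inequalities can be separated by one negative cycle computation in $D_n$.*

*Proof.* The basic frames of a path correspond to the forward arcs, and also to the backward arcs. So a pair $(\mathcal A_1,\mathcal A_2)$ is a multiset of arcs. It is balanced exactly if it is nonempty and each set $[i]$ is left as often as it is entered, that is, if it is a nonzero circulation. The minimal nonzero integral circulations are the simple directed cycles. For separation, give each arc its length minus the value of its form as a cost. □

The cycles with two arcs give the packing, edge, and star inequalities of [11]. The cycle $1\to4\to3\to2\to1$ gives, among others,
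$$\xi^1_1+\xi^1_2+\xi^1_3+\xi^1_4+2\xi^2_2+\xi^2_4\le3.$$
For $\phi(1)=2$, this is the facet [11, (7)], which was left unclassified there.

We finally exhibit facets of every length. Let $m\ge4$, and let $H$ be a path with consecutive nodes $1,\dots,m$. Put $\rho=0$ if $3$ divides $m$, and $\rho=2$ otherwise. Define
$$L_1=\{v\in[m]:v\equiv1 \pmod 3\},\qquad L_2=\{v\in[m]:v\equiv\rho\pmod 3\}.$$

**Proposition 17.** *Let $k\ge2$ and $m\ge4$, and let $G$ be any tree containing $H$. Then*
$$\sum_{v=2}^{m-1}(\xi^1_v+\xi^2_v)+\xi^1(L_1)+\xi^2(L_2)\le m-1 \tag{13}$$
*defines a facet of $\mathrm P_k^\star(G)$, and every node of $H$ occurs in its support.*

*Proof.* The coefficients of $\xi^i$ form the vector of the frame $(H,L_i)$. After discarding the colors $3,\dots,k$, validity follows from Lemma 6 as in Theorem 15.

The sets $L_1$ and $L_2$ have the following properties.

1. Both $1$ and $m$ belong to $L_1\cup L_2$.
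2. Any three consecutive nodes meet both $L_1$ and $L_2$.
3. Every inner node lies strictly between two consecutive members of $L_1$ or of $L_2$.

To check these, note that the two sets are disjoint progressions with difference three. For $m\equiv0,1,2\pmod 3$, the set $L_1$ runs from $1$ to $m-2$, $m$, $m-1$, respectively. The set $L_2$ runs from $3$ to $m$, from $2$ to $m-2$, and from $2$ to $m$, respectively. Property 1 gives the statement on the support.

Call an interval of at most three nodes of $H$, colored in phase $i$, *good* if it meets $L_i$. Call a coloring of a subset of $V(H)$ *tight* if all its components are good and the subset meets every edge of $H$. By (4), tight colorings satisfy (13) with equality.

By Properties 1 and 2, every node is the left end of some good interval and the right end of some good interval. We can therefore alternate uncolored nodes and good intervals in both directions, starting from any uncolored node or any good interval. Hence each node is uncolored in some tight coloring, and each good interval is a component of some tight coloring.

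Let $\langle w,x\rangle\le\beta$, with $w$ integral, define a facet containing the face of (13). If $v\notin V(H)$, we can give $v$ any color in a tight coloring that colors no neighbor of $v$. If $v\in V(H)$, we can give $v$ any color $r\ge3$ in a tight coloring that omits $v$. Both operations yield star colorings on the face. Hence $w$ vanishes except for the coefficients $w^1,w^2$ of $\xi^1,\xi^2$ on $H$.

As in Theorem 15, there is a common cover $\alpha$ of $w^1$ and $w^2$ on $H$ with $\alpha(E(H))=\beta$. Let $b^1,b^2$ be its slacks. The argument for (7) gives $\alpha(E[S])=b^i(S)$ for every good interval $S$ of phase $i$. So $b^i$ vanishes on $L_i$. Moreover, $b^i_v=\alpha_{uv}$ whenever $uv$ is the first edge of a path of length one or two from $v$ to $L_i$.

By Property 3, the two edges at each inner node have the same $\alpha$-value, so $\alpha$ is a constant $\lambda$. By Property 2, $b^i_v=\lambda$ for all $v\in V(H)\setminus L_i$. Therefore $\langle w,x\rangle\le\beta$ is $\lambda$ times (13). □

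Thus, for each $k\ge2$, the path on $m\ge4$ nodes has a facet that does not arise from a shorter path by adding zero coefficients. This facet persists on all longer paths. In this sense, the conjecture of [11, Section 5.2] holds.

## 7. Conclusions

For two colors, we have obtained TDI descriptions of the projected polytope on block graphs and of the unprojected polytope on trees. For the projected polytope on trees, the description is irredundant and extends to every diameter bound $d\ge1$.

The systems in Theorems 13 and 15 and in Corollary 16 may contain redundant inequalities, and we have not classified their facets. It also remains open to describe $\mathrm P_k^\star(G)$ completely for $k\ge3$, even for paths, and $\mathrm R_d(G)$ on block graphs for $d\ge3$.
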